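\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\claim}[1]{\par\medskip\noindent\textbf{#1}\par\nobreak\smallskip}
\newcommand{\claimend}{\hfill$\checkmark$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}{\operatorname{sg}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}

\begin{document}

\title{Nash Equilibria in Multi-Population Traffic Networks\\
with Monotone Discontinuous Costs}
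\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Several populations share a set of roads, each moving on its own
acyclic network. Nash equilibria are known to exist when the costs are
continuous. We consider weakly increasing costs that are continuous only in the
flow of the population paying them, and may jump with the flows of the others.
Infinite costs are allowed, provided each population has a route whose cost is
always finite. We prove that a network admits a Nash equilibrium for all such
costs if and only if it contains none of three explicit configurations. For
costs that are only left continuous in the population's own flow, the same
networks are those that guarantee a user optimized state in the sense of
Dafermos and Sparrow.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Trucks, cars and buses share the roads of a network. Each of these
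\emph{populations} has its own trip to make, and what it pays along a road
depends on how many vehicles of each population are there. Since drivers are
selfish, traffic is expected to settle at a \emph{Nash} (or Wardrop)
\emph{equilibrium}, where every population uses only its cheapest routes.

Colombo, Giuzzi and Marcellini~\cite[Theorem~2.7]{CGM} prove that such an
equilibrium exists whenever the costs are continuous, infinite values being
allowed. For finite costs, results of this kind go back
to~\cite{BraessKoch,Schmeidler,Smith}, and continuity is also assumed in the
recent work~\cite{DPS}. However, simple traffic rules make the cost of one
population \emph{jump} with the flow of another. For instance, trucks may be
charged, or banned, on a road where the number of cars exceeds a threshold.

Below, we determine exactly on which networks continuity in the flows of the
other populations can be dropped. We assume that the costs are weakly increasing
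and continuous in the population's own flow, and that each population has a
route whose cost is always finite. Three \emph{obstructions} are identified. In
their absence, a Nash equilibrium exists for all such costs. In the presence of
any of them, existence fails already for suitable costs consisting of an affine
function plus one step. The number of populations is arbitrary, and their
networks are general acyclic graphs. We state the existence result so that it
contains the continuous case of~\cite{CGM}.

Discontinuous costs were considered before, see~\cite{BS,CSS,dPN}. When all
drivers pay the same function of the total flow on each road, the potential of
Beckmann, McGuire and Winsten~\cite{BMW} is available. Without a potential, the
closest result we know of is due to Bernstein and Smith~\cite{BS}. They require
lower semicontinuity and a regularity condition which, roughly speaking, asks
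that the jumps of a road cost be triggered by the very drivers who join that
road. The jumps considered here are triggered by others. In fact,
Theorem~\ref{thm:sharp} shows that no existence theorem valid on all networks
can cover them.

Characterizations in terms of network topology are known for the uniqueness of
equilibria~\cite{MP,Milchtaich05} and for their existence in weighted games with
finitely many players~\cite{Milchtaich15}. Two of our obstructions are negative
feedback loops. They are akin to the odd cycles that Neary~\cite{Neary} shows to
be the only obstacle to pure equilibria in binary games of strategic substitutes
on graphs. The third obstruction has a different nature: it rules out equilibria
even when all feedback loops are positive, see \S~\ref{subsec:three}.

The existence proof combines two known mechanisms. One is the theory of
substitutes and complements in network flows by Granot and Veinott~\cite{GV},
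used together with the lattice methods of Tarski~\cite{Tarski} and
Topkis~\cite{Topkis}. The other is the construction of a potential out of a
monotone response to a scalar variable, as in Rochet~\cite{Rochet}
and, for aggregative games, in~\cite{DHZ}. The new step is to show that a network
without obstructions can be cut, along one dimensional interfaces, into pieces
that are either monotone or governed by a potential, and that the equilibria of
these pieces can be glued together.

Section~\ref{sec:main} contains the definitions and the main results, which are
illustrated in Section~\ref{sec:cases} and proved in Section~\ref{sec:proofs}.
The graph theoretic result that provides the cuts is proved in the Appendix.

\section{Formal Framework and Existence Results}
\label{sec:main}

There are $N$ one way roads, identified with their indices, and $P$ populations,
each of total mass $1$. As in~\cite{CGM}, the roads available to population $p$
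form a directed acyclic graph $\mathcal N^p$ with one source and one sink;
parallel roads are allowed. The \emph{routes} $\gamma^p_1,\dots,\gamma^p_{n_p}$
of population $p$ are all the directed paths in $\mathcal N^p$ from the source
to the sink. The \emph{network} is the family
$\mathcal N=(\mathcal N^1,\dots,\mathcal N^P)$.

A \emph{state} $\theta=(\theta^1,\dots,\theta^P)$ assigns to each population a
probability vector $\theta^p$ on its routes. For each road $h$ of
$\mathcal N^p$, a \emph{cost}
$\tau^p_h\colon[0,1]^P\to[0,+\infty]$ is given. Its $p$-th argument is called
its \emph{own variable}. Road flows and route costs are
\[
\eta^p_h=\sum_{i\colon h\in\gamma^p_i}\theta^p_i\,,
\qquad
T^p_i(\theta)=\sum_{h\in\gamma^p_i}\tau^p_h(\eta^1_h,\dots,\eta^P_h)\,.
\]

\begin{definition}
\label{def:eq}
A state $\theta$ is a \emph{Nash equilibrium} if
$T^p_i(\theta)\le T^p_j(\theta)$ for all $p,i,j$ with $\theta^p_i>0$. It is
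\emph{user optimized} if $T^p_i(\theta)\le T^p_j(\theta')$ whenever $\theta'$ is
obtained from $\theta$ by moving a mass $\epsilon\in\left]0,\theta^p_i\right]$
from $\gamma^p_i$ to $\gamma^p_j$.
\end{definition}

The first notion is that of~\cite[Definition~2.2]{CGM}. The second is due to
Dafermos and Sparrow~\cite{DS}. If all costs are continuous in their own
variable, letting $\epsilon\to0$ shows that user optimized states are Nash
equilibria.

From now on, paths, cycles and connectedness disregard the direction of the
roads. Two parallel roads form a cycle. A cycle $C$, traversed in either sense,
is identified with the vector whose entry $C_h$ is $1$ if $h$ is traversed
forwards, $-1$ if it is traversed backwards, and $0$ if $h$ is not in $C$. The
products $C_hC_k$ do not depend on the chosen sense. A \emph{theta} is the union
of three internally disjoint paths, its \emph{branches}, joining the same two
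distinct vertices. Three roads are \emph{abreast} in a graph if they lie on the
three different branches of a theta in that graph.

A \emph{block} of $\mathcal N^p$ is a maximal subgraph, with at least two roads
and no isolated vertex, in which any two roads lie on a common cycle. The graph
$\mathcal N^p$ is a series composition of its blocks and of single roads, the
latter being used by the whole population. Each block has one source and one
sink, and hence its own routes. Blocks of different populations are regarded as
distinct, even if they consist of the same roads.

A road is \emph{contested} if it belongs to at least two blocks. Call two blocks
adjacent if they have a road in common. A \emph{cluster} is a connected
component of the set of all blocks for this adjacency.

\begin{definition}
\label{def:loop}
A \emph{loop} consists of $m\ge2$ distinct blocks $B_1,\dots,B_m$ and $m$
distinct roads $h_1,\dots,h_m$ such that $B_i$ contains $h_{i-1}$ and $h_i$,
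where $h_0=h_m$. The loop is \emph{negative} if there are cycles $C^i$ in $B_i$,
passing through $h_{i-1}$ and $h_i$, for which the product
\begin{equation}
\label{eq:sign}
\prod_{i=1}^m\left(-C^i_{h_{i-1}}\,C^i_{h_i}\right)
\end{equation}
equals $-1$.
\end{definition}

The $i$-th factor in~\eqref{eq:sign} is the sign of the change in the flow on
$h_i$ when drivers avoid $h_{i-1}$ by rerouting along $C^i$.

\begin{definition}
\label{def:obs}
An \emph{obstruction} is any of the following.
\begin{enumerate}[label={\bf(O\arabic*)}]
\item\label{O1} A road that belongs to three blocks.
\item\label{O2} A negative loop.
\item\label{O3} A loop and a contested road $l$ such that, for some $i$, the
roads $h_{i-1},h_i,l$ are abreast in $B_i$.
\end{enumerate}
A network, or a cluster, is \emph{unobstructed} if it contains no obstruction.
\end{definition}

The \emph{costs of a cluster} are those $\tau^p_h$ for which $h$ lies in a block
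of $\mathcal N^p$ belonging to that cluster. We consider two alternative
assumptions on them.
\begin{description}
\item[(C)] They are continuous maps from $[0,1]^P$ to $[0,+\infty]$.
\item[(M)] They are weakly increasing in all variables, and each block of the
cluster has a route along which all costs are real valued.
\end{description}

\begin{theorem}
\label{thm:nash}
Assume that each cluster satisfies one of the following conditions:
\begin{enumerate}[label={\rm(\alph*)}]
\item its costs satisfy {\bf(C)};
\item it is unobstructed, and its costs satisfy {\bf(M)} and are continuous in
their own variable.
\end{enumerate}
Then there exists a Nash equilibrium.
\end{theorem}

When all clusters fall under~(a), we recover~\cite[Theorem~2.7]{CGM}. The new
case is~(b), where the dependence on the other populations is an arbitrary
monotone one. Jumps in the own variable can be allowed as well.

\begin{theorem}
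\label{thm:user}
Let the network be unobstructed. Assume that the costs of each cluster satisfy
{\bf(M)} and are left continuous in their own variable. Then there exists a user
optimized state.
\end{theorem}

To state the converse, set $\sg z=1$ for $z>0$ and $\sg z=-1$ for $z\le0$. By
\emph{threshold costs} we mean costs of the form
\begin{equation}
\label{eq:threshold}
\tau^p_h(\eta^1,\dots,\eta^P)=\kappa+\rho\,\eta^p+\beta\,\sg(\eta^q-c)\,,
\qquad \kappa\ge\beta\ge0\,,\quad\rho>0\,,\quad q\ne p\,,
\end{equation}
where $\kappa,\rho,\beta,c,q$ may depend on $p$ and $h$. These costs are finite,
weakly increasing, lower semicontinuous, and affine in their own variable.

\begin{theorem}
\label{thm:sharp}
If the network contains an obstruction, then there are threshold costs for which
no state is a Nash equilibrium and no state is user optimized.
\end{theorem}

The three theorems give at once the following characterization.

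\begin{corollary}
\label{cor:char}
The following properties of a network are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item It is unobstructed.
\item It admits a Nash equilibrium for all costs that satisfy {\bf(M)} on each
cluster and are continuous in their own variable.
\item It admits a user optimized state for all costs that satisfy {\bf(M)} on
each cluster and are left continuous in their own variable.
\item It admits a Nash equilibrium for all threshold costs.
\end{enumerate}
\end{corollary}

\section{Specific Cases}
\label{sec:cases}

We first observe that the assumptions on the own variable cannot be omitted. Let
one population use two parallel roads. The first costs $1$. The second costs $0$
for $\eta<1/2$ and $2$ for $\eta>1/2$. If its cost at $\eta=1/2$ is $0$, there
is no Nash equilibrium. If it is $2$, there is no user optimized state either.
For the role of monotonicity, see Remark~\ref{rem:mono}.

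\subsection{Networks without Loops}

If no road belongs to three blocks and there is no loop, the network is
unobstructed, whatever the shape of its blocks. This is the case in the examples
of~\cite[\S~3.1 and \S~3.2]{CGM}, where two populations have one contested road
and a private highway each. An equilibrium thus survives if either population is
charged on the contested road, or banned from it, when the flow of the other
exceeds a threshold. The unbounded congestion cost of~\cite[\S~3.2]{CGM} is
admissible, since the highways have finite costs.

The simplest loop arises when two populations, each with two disjoint routes,
contest two roads. It is negative exactly when these roads lie on the same route
for one population and on different routes for the other.

\subsection{Three Parallel Roads}
\label{subsec:three}

Let two populations use the same three parallel roads. Every factor
in~\eqref{eq:sign} equals $1$, so that \ref{O3} is the only kind of obstruction
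present. Write $x$ and $y$ for the flows of the two populations and set
\[
\begin{array}{l@{\qquad\quad}l}
\tau^1_1=3+12x+3\sg(y-1/3)\,, & \tau^2_1=3+12y\,,\\[2pt]
\tau^1_2=3+12x\,, & \tau^2_2=3+12y+3\sg(x-1/3)\,,\\[2pt]
\tau^1_3=6+3x+\sg(y-1/3)\,, & \tau^2_3=3+12y+2\sg(x-1/3)\,.
\end{array}
\]
Suppose there is a Nash equilibrium, and let $a_h=\sg(y_h-1/3)$ and
$b_h=\sg(x_h-1/3)$. Given these signs, each population has a unique equilibrium
distribution, namely
\begin{align*}
x&=\tfrac13(1,1,1)+\tfrac1{72}\,(4a_3-15a_1,\;3a_1+4a_3,\;12a_1-8a_3)\,,\\
y&=\tfrac13(1,1,1)+\tfrac1{36}\,(3b_2+2b_3,\;2b_3-6b_2,\;3b_2-4b_3)\,.
\end{align*}
Indeed, these vectors are positive and equalize the costs. Reading off their
signs gives $a_1=b_2=a_3=-b_3=-a_1$, a contradiction.

On the other hand, let the first population keep its three roads, but contest
each of them with a different population whose only alternative is a private
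road. Then there is no loop, and Theorem~\ref{thm:nash} applies.

\subsection{Trucks and Cars on the Braess Network}

Let $P=2$ and $\mathcal N^1=\mathcal N^2$. Then the network is unobstructed if
and only if every block is a cycle. Indeed, each cluster consists of two copies
of the same block. If this block is a cycle, it contains no theta
and~\eqref{eq:sign} is a square. Otherwise, it contains three roads abreast. All
three are contested and any two of them form a loop, which gives~\ref{O3}.

In particular, the four road network for trucks and cars
in~\cite[\S~3.3.1]{CGM} has all the properties listed in
Corollary~\ref{cor:char}. It loses all of them when the Braess shortcut is
opened to both populations.

\section{Proofs and Further Remarks}
\label{sec:proofs}

In this section and in the Appendix, a \emph{block} is any directed multigraph,
with at least two edges and no isolated vertex, in which any two edges lie on a
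common cycle. An \emph{ear} of a subgraph $H$ is a path whose two distinct ends
are in $H$, and which has no edge and no other vertex in $H$. A
\emph{separation} of a block $B$ is a partition $(U,W)$ of its edges into two
nonempty sets having exactly two vertices $u,v$ in common. We denote by $B_U$
the graph formed by $U$ and a \emph{virtual edge} from $v$ to $u$, and by $B_W$
the graph formed by $W$ and a virtual edge from $u$ to $v$.

We use the following elementary facts about a block $B$.
\begin{enumerate}[label={\bf(G\arabic*)}]
\item\label{G1} Three edges are abreast if and only if there are two disjoint
connected sets of vertices $Y,Z$ such that each of the three edges joins $Y$ to
$Z$. (Take minimal trees in $Y$ and in $Z$ containing their ends.)

\item\label{G2} If a subgraph $H$ has an edge, then every edge $l$ not in $H$
lies on an ear of $H$. (Follow a cycle through $l$ and an edge of $H$.)

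\item\label{G3} Let $f,g,l$ be distinct and not abreast, and let $C$ be a cycle
through $f,g$. Then there is a cycle $C'$ through $f,g,l$ with $C'_f=C_f$ and
$C'_g=C_g$. (If $l\notin C$, an ear through $l$ has both ends on the same path
of $C-f-g$, by~\ref{G1}. Reroute that path along the ear.)

\item\label{G4} If $(U,W)$ is a separation, every $w\in W$ lies on a path from
$u$ to $v$ within $W$. (Follow a cycle through $w$ and an edge of $U$.)
Substituting this path for the virtual edge \emph{lifts} the cycles and thetas
of $B_U$ to $B$, with $w$ in the role of the virtual edge. The same holds with
$U$ and $W$ exchanged, and both $B_U$ and $B_W$ are blocks.

\item\label{G5} Every circulation $d$ has a \emph{conformal decomposition}
$d=\sum_i\alpha_iC^i$, where $\alpha_i>0$, the $C^i$ are cycles, and
$C^i_e\,d_e>0$ whenever $C^i_e\ne0$.
\end{enumerate}

Suppose that some edges of a block are \emph{marked}. For marked edges $h,k$,
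write $h\sim k$ if $h=k$, or if both of the following hold: $C_hC_k$ has the
same value for all cycles $C$ through $h$ and $k$, and there is no marked $l$
such that $h,k,l$ are abreast. The next result is proved in the Appendix.

\begin{lemma}
\label{lem:sep}
The relation $\sim$ is an equivalence relation. Moreover:
\begin{enumerate}[label={\rm(\arabic*)}]
\item If there is only one class, the marked edges can be given signs
$\sigma_e=\pm1$ so that $C_eC_f=\sigma_e\sigma_f$ for all marked $e,f$ and all
cycles $C$ through them.
\item If there are at least two classes, not all of them singletons, then there
is a separation $(U,W)$ such that each side has at least two edges, each side
contains a marked edge, and each class is contained in one side.
\end{enumerate}
\end{lemma}

The existence proof is an induction within the following class of games.

A \emph{system} is a finite family of blocks with disjoint edge sets. Some edges
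are marked, and some marked edges are matched in disjoint \emph{pairs}
$\{e,e^*\}$, with $e$ and $e^*$ in different blocks. The \emph{graph of the
system} has the blocks as vertices and the pairs as edges. Regarding each pair
as one road belonging to two blocks, Definition~\ref{def:loop} applies to
systems. A system is \emph{admissible} if its graph is connected, no loop is
negative, and \ref{O3} does not occur with ``marked edge'' in place of
``contested road''. Hence, in an admissible system,
\begin{equation}
\label{eq:consecutive}
h_{i-1}\sim h_i\ \text{ in }B_i\,,\quad\text{for every loop and every }i.
\end{equation}

Each edge $e$ is given a compact interval $I_e\ni0$ and a real function
$\phi_e$. If $e$ is not in a pair, $\phi_e$ is a Lipschitz function on $I_e$,
which is required to be convex if $e$ is unmarked. If $e$ is in a pair,
$\phi_e(s,z)$ is defined on $I_e\times I_{e^*}$, is Lipschitz in $s$ uniformly
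in $z$, and
\begin{equation}
\label{eq:incr}
z\mapsto\phi_e(s',z)-\phi_e(s,z)\ \text{ is weakly increasing whenever }s\le s'.
\end{equation}
No continuity in $z$ is assumed. Let $X_B$ be the polytope of the circulations
$\xi$ on $B$ with $\xi_e\in I_e$ for all $e$. For $\xi\in X_B$ and a
\emph{profile} $x=(x_B)\in\prod_BX_B$, set
\[
F_B(\xi;x)=\sum_{e\in B}\phi_e(\xi_e,x_{e^*})\,,
\]
where the second argument of $\phi_e$ is omitted if $e$ is not in a pair.

We look for a profile in which each $x_B$ minimizes $F_B(\cdot\,;x)$. The
induction requires a stronger statement, saying that from any marked edge the
whole system looks like a potential of one variable.

\begin{proposition}
\label{prop:port}
In an admissible system, let $o$ be a marked edge of a block $B_0$, and let $I$
be the interval $\{\xi_o\colon\xi\in X_{B_0}\}$. There exist a Lipschitz map
$\Psi\colon I\to\R$ and, for each $t\in I$, a profile $x^t$ with $x^t_o=t$, such
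that for all blocks $B$ and all $\xi\in X_B$
\begin{equation}
\label{eq:port}
F_B(\xi;x^t)-F_B(x^t_B;x^t)\ \ge\
\begin{cases}
\Psi(\xi_o)-\Psi(t)&\text{if }B=B_0\,,\\
0&\text{if }B\ne B_0\,.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
We use induction on the total number of edges. For $s\in I$ and a profile $x$,
define
\[
V(s;x)=\min\{F_{B_0}(\xi;x)\colon\xi\in X_{B_0},\ \xi_o=s\}\,.
\]
This map is Lipschitz in $s$, uniformly in $x$. Indeed, let
$\xi,\zeta\in X_{B_0}$, and add to $\xi$ those terms of a conformal
decomposition of $\zeta-\xi$ that contain $o$. The result $\xi'$ is in
$X_{B_0}$ and satisfies $\xi'_o=\zeta_o$ and
$\|\xi'-\xi\|_\infty\le|\zeta_o-\xi_o|$.

\claim{Claim 1: The statement holds if there is no pair.}

The only block is $B_0$, and $V$ does not depend on $x$. Take $\Psi=V$ and let
$x^t$ attain the minimum defining $V(t)$.\claimend

\claim{Claim 2: The statement holds if each block has only one class.}

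Choose signs in each block by Lemma~\ref{lem:sep}(1). We are free to reverse all
the signs of a block. Hence we can arrange that $\sigma_o=1$ and that
\begin{equation}
\label{eq:opposite}
\sigma_{e^*}=-\sigma_e
\end{equation}
for the pairs in a spanning tree of the graph of the system. Any other pair
closes a loop with this tree. For that loop, \eqref{eq:sign} is the product of
the numbers $-\sigma_e\sigma_{e^*}$ over its pairs, and it equals $1$. Thus
\eqref{eq:opposite} holds for all pairs; this is the balance argument
of~\cite{Harary}.

For a circulation or a profile $x$, let $\pi(x)$ be the vector of the numbers
$\sigma_ex_e$ with $e$ marked. Such vectors are ordered componentwise. Given
$\xi,\zeta\in X_B$, fix a conformal decomposition of $\zeta-\xi$. On each of its
cycles $C$, the number $\sigma_eC_e$ is the same for all the marked edges of
$C$. Let $d$ be the sum of the terms whose cycle has a marked edge with
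$\sigma_eC_e=1$, and set
\[
\xi\vee\zeta=\xi+d\,,\qquad\xi\wedge\zeta=\zeta-d\,.
\]
Each $d_e$ lies between $0$ and $\zeta_e-\xi_e$, so both circulations are in
$X_B$. On a marked edge, $d_e=\zeta_e-\xi_e$ if
$\sigma_e\zeta_e>\sigma_e\xi_e$, and $d_e=0$ otherwise. Therefore,
$\pi(\xi\vee\zeta)$ and $\pi(\xi\wedge\zeta)$ are the componentwise maximum and
minimum of $\pi(\xi)$ and $\pi(\zeta)$. Moreover, for profiles with
$\pi(x)\le\pi(y)$,
\begin{equation}
\label{eq:sub}
F_B(\xi\wedge\zeta;x)+F_B(\xi\vee\zeta;y)\le F_B(\xi;x)+F_B(\zeta;y)\,.
\end{equation}
We check this edge by edge. On unmarked edges it follows from convexity. On a
marked edge the two sides coincide, unless $e$ is in a pair and
$\sigma_e\xi_e>\sigma_e\zeta_e$. In that case we need
\[
\phi_e(\xi_e,y_{e^*})-\phi_e(\zeta_e,y_{e^*})
\le\phi_e(\xi_e,x_{e^*})-\phi_e(\zeta_e,x_{e^*})\,.
\]
This follows from~\eqref{eq:incr}, since
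$(\xi_e-\zeta_e)(y_{e^*}-x_{e^*})\le0$ by~\eqref{eq:opposite}.

The set $L=\prod_B\pi(X_B)$ is a compact sublattice of a Euclidean space, hence
a complete lattice. Note that $F_B(\cdot\,;x)$ depends on $x$ only through
$\lambda=\pi(x)\in L$. For $t\in I$, let $M_B(\lambda,t)$ be the set of its
minimizers on $X_B$, under the additional constraint $\xi_o=t$ if $B=B_0$. This
set is nonempty and compact. If $\lambda\le\lambda'$, $t\le t'$,
$\xi\in M_B(\lambda,t)$ and $\zeta\in M_B(\lambda',t')$, then~\eqref{eq:sub}
gives
\[
\xi\wedge\zeta\in M_B(\lambda,t)\,,\qquad\xi\vee\zeta\in M_B(\lambda',t')\,.
\]
Hence $\pi(M_B(\lambda,t))$ has a greatest element $R_B(\lambda,t)$, and
$R=(R_B)\colon L\times I\to L$ is weakly increasing. By Tarski's
theorem~\cite{Tarski},
\[
\lambda^t=\sup\{\lambda\in L\colon\lambda\le R(\lambda,t)\}
\]
is a fixed point of $R(\cdot\,,t)$. The formula shows that $\lambda^t$ is weakly
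increasing in $t$. Choose $x^t_B\in M_B(\lambda^t,t)$ with $\pi(x^t)=\lambda^t$.
Then $x^t_o=t$ and~\eqref{eq:port} holds for $B\ne B_0$.

We construct $\Psi$ as in~\cite{Rochet}. Write $v(s,t)=V(s;x^t)$, so that
$v(t,t)=F_{B_0}(x^t_{B_0};x^t)$. For $s\le s'$ and $t\le t'$,
apply~\eqref{eq:sub} to a minimizer $\xi$ for $v(s',t)$ and a minimizer $\zeta$
for $v(s,t')$. We obtain
\[
v(s,t)+v(s',t')\le v(s',t)+v(s,t')\,.
\]
By removing inversions one at a time, it follows that
$\sum_iv(t_{\omega(i)},t_i)\ge\sum_iv(t_i,t_i)$ for all $t_1,\dots,t_n\in I$ and
all permutations $\omega$. Set $D(t,s)=v(s,t)-v(t,t)$. Then
$\sum_{i=1}^nD(t_{i-1},t_i)\ge0$ whenever $t_n=t_0$. Consequently,
\[
\Psi(s)=\inf\Big\{\sum_{i=1}^nD(t_{i-1},t_i)\colon
n\ge1,\ t_i\in I,\ t_0=0,\ t_n=s\Big\}
\]
is finite, being at least $-D(s,0)$, and satisfies $\Psi(s)-\Psi(t)\le D(t,s)$.
Since $|D(t,s)|$ is bounded by a constant times $|s-t|$, the map $\Psi$ is
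Lipschitz. For $B=B_0$, the left hand side of~\eqref{eq:port} is at least
$D(t,\xi_o)$, which completes the proof of the claim.\claimend

\medskip
From now on, there is at least one pair, and some block $B$ has at least two
classes.

\claim{Claim 3: The system splits at $B$ into two admissible systems, each with
fewer edges.}

If some class of $B$ is not a singleton, take $(U,W)$ as in
Lemma~\ref{lem:sep}(2). Otherwise, let $U$ consist of one edge of $B$ that
belongs to a pair, and let $W$ consist of all the other edges of $B$. Here $W$
has at least two edges, because a block with two edges has at most one class. In
both cases, each side contains a marked edge and no class meets both sides.

Delete $B$ from the graph of the system and consider a component of what
remains. Any two pairs joining this component to $B$ are consecutive on a loop.
By~\eqref{eq:consecutive}, the component is thus attached only to $U$ or only to
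$W$. Let $\Sigma_U$ consist of $B_U$, with its virtual edge marked, and of the
components attached to $U$. Define $\Sigma_W$ symmetrically.

Both systems are connected. By~\ref{G4}, with $w$ a marked edge of the opposite
side, a negative loop or a configuration~\ref{O3} in one of them would lift to
the original system. Hence both are admissible. Finally, each of them is
obtained by removing at least two edges and adding one: when $U$ is a single
edge, at least one whole block is removed together with it.\claimend

\claim{Claim 4: The statement holds in this case too.}

Exchanging $U$ and $W$ if necessary, assume that $o$ is in $\Sigma_W$. Call $e$
the virtual edge of both $B_U$ and $B_W$. The circulations $\xi$ on $B$
correspond bijectively to the couples of circulations $\xi^U$ on $B_U$ and
$\xi^W$ on $B_W$ with $\xi^U_e=\xi^W_e$. This common value is the net flow that
$\xi$ carries from $u$ to $v$ through $U$.

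In $\Sigma_U$, set $\phi_e=0$ and take $I_e$ so large that it imposes no
constraint. The induction hypothesis, applied at the edge $e$, gives an interval
$I'\ni0$, a Lipschitz map $\Psi'$ and profiles $y^s$, for $s\in I'$.

In $\Sigma_W$, set $I_e=I'$ and $\phi_e=\Psi'$. This is allowed, since $e$ is
marked. Then $X_{B_W}=\{\xi^W\colon\xi\in X_B\}$, so the range $I$ of the flow
on $o$ is unchanged. The induction hypothesis, applied at $o$, gives a map
$\Psi$ and profiles $z^t$, for $t\in I$.

Given $t\in I$, let $s=z^t_e$ and glue $z^t$ with $y^s$ into a profile $x^t$.
For blocks other than $B$, inequality~\eqref{eq:port} is inherited from the two
systems. For $\xi\in X_B$,
\begin{align*}
F_B(\xi;x^t)
&=F_{B_W}(\xi^W;z^t)+\left(F_{B_U}(\xi^U;y^s)-\Psi'(\xi^U_e)\right).
\end{align*}
By~\eqref{eq:port} for $\Sigma_U$, the term in parentheses is minimal at
$\xi=x^t_B$. Therefore,
\[
F_B(\xi;x^t)-F_B(x^t_B;x^t)\ge F_{B_W}(\xi^W;z^t)-F_{B_W}(z^t_{B_W};z^t)\,,
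\]
and~\eqref{eq:port} for $B$ follows from~\eqref{eq:port} for $B_W$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:nash} and Theorem~\ref{thm:user}}
Regard each block $B$ as a population of its own, with a distribution $\theta^B$
on its routes.

\claim{Claim 1: It suffices to treat each cluster separately.}

Let $\theta^p$ be the product of the distributions $\theta^B$ over the blocks of
$\mathcal N^p$. On a road of $B$, the flow of any population is either constant
(equal to $0$ or $1$) or determined by a block in the cluster of $B$. Hence the
clusters are independent games. A route of mass $\theta^p_i$ crosses each block
along a route of mass at least $\theta^p_i$. A move from $\gamma^p_i$ to
$\gamma^p_j$ induces in each block the corresponding move, or no change, and
does not affect the remaining roads. Thus the inequalities of
Definition~\ref{def:eq} follow by adding those of the single blocks.\claimend

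\claim{Claim 2: A cluster satisfying (C) has a Nash equilibrium.}

This is the case covered by~\cite{CGM}; we recall a short argument. Replace each
route cost $T$ by $T/(1+T)$, with value $1$ at $+\infty$. We obtain a continuous
vector field $\widetilde T$ on the product $S$ of the simplices. By Brouwer's
theorem, some $\theta\in S$ is the Euclidean projection of
$\theta-\widetilde T(\theta)$ onto $S$. Then
$\widetilde T(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in S$, so that
only cheapest routes are used.\claimend

\claim{Claim 3: Both conclusions hold for an unobstructed cluster with real
valued, weakly increasing costs having the required continuity in their own
variable.}

Form a system from the blocks of the cluster, marking and pairing the two copies
of each contested road. If there is no contested road, mark an arbitrary edge.
This system is admissible.

Let $\bar\eta$ be the road flows of a fixed state. For the copy $e$ of a road
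$h$ in a block $B$ of $\mathcal N^p$, set
$I_e=[-\bar\eta^p_h,1-\bar\eta^p_h]$. Since $B$ is acyclic as a directed graph,
$\xi\in X_B$ if and only if $\bar\eta^p+\xi$ is the flow of a distribution on
the routes of $B$. Define
\[
\phi_e(s,z)=\int_0^{\bar\eta^p_h+s}\tau^p_h\;\mathrm d\eta^p\,.
\]
Here, if $h$ is contested with population $q$, the $q$-th argument of $\tau^p_h$
is $\bar\eta^q_h+z$; the remaining arguments take their constant values. As
$\tau^p_h$ is weakly increasing and bounded by $\tau^p_h(1,\dots,1)$, the map
$\phi_e$ is convex and uniformly Lipschitz in $s$, and
satisfies~\eqref{eq:incr}.

Apply Proposition~\ref{prop:port} at any marked edge, and let $t$ minimize
$\Psi$. Then each $x^t_B$ minimizes $F_B(\cdot\,;x^t)$ on $X_B$. Choose
distributions $\theta^B$ with flows $\eta=\bar\eta+x^t$. Let $\gamma,\gamma'$ be
routes of a block of $\mathcal N^p$, with $\gamma$ of positive mass. The one
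sided derivative of $F_B$ along the move from $\gamma$ to $\gamma'$ is
nonnegative, that is,
\begin{equation}
\label{eq:onesided}
\sum_{h\in\gamma\setminus\gamma'}\tau^p_h(\eta^p_h-)
\le\sum_{h\in\gamma'\setminus\gamma}\tau^p_h(\eta^p_h+)\,,
\end{equation}
where the one sided limits are taken in the own variable, the other flows being
fixed. Add the costs of the roads in $\gamma\cap\gamma'$ to both sides. If the
costs are continuous in their own variable, we obtain the Nash condition. If
they are left continuous, the left hand side becomes the cost of $\gamma$, while
by monotonicity the right hand side is at most the cost of $\gamma'$ after any
move from $\gamma$ to $\gamma'$. Hence the state is user optimized.\claimend

\claim{Claim 4: Claim 3 extends to costs satisfying (M).}

In each block, fix a route with real valued costs. Choose $K$ larger than the
costs of all these routes when all arguments equal $1$, and apply Claim~3 to the
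costs $\min\{\tau^p_h,K\}$. In the resulting state, comparison with the fixed
routes shows that every used route of a block has truncated cost less than $K$.
This is therefore its true cost. The true cost of any alternative is at least
its truncated cost, so the required inequalities hold for the original costs.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sharp}}
Threshold costs are continuous in their own variable, so it suffices to exclude
Nash equilibria. Let $\bar\eta$ be the flows of the uniform distributions; thus
$\bar\eta^p_h>0$ for all $h$ in $\mathcal N^p$. Number the vertices of
$\mathcal N^p$ in a topological order, and let $\Delta^p_h\ge1$ be the increase
of this number along $h$. We use the costs
\[
\tau^p_h=\Lambda\,\Delta^p_h+\rho^p_h\,(\eta^p-\bar\eta^p_h)
+\delta\,\beta^p_h\,\sg(\eta^q-\bar\eta^q_h)\,,\qquad q=q(p,h)\ne p\,,
\]
with $\rho^p_h=1$ and $\beta^p_h=0$ unless otherwise specified. The constant
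$\Lambda$ is chosen last, so large that~\eqref{eq:threshold} holds. It adds the
same amount to all the routes of a population.

Consider a Nash equilibrium and a block $B$ of $\mathcal N^p$, and drop the
index $p$ from $\rho$ and $\beta$. Call $a_h=\sg(\eta^q_h-\bar\eta^q_h)$ the
\emph{input} and $b_h=\sg(\eta^p_h-\bar\eta^p_h)$ the \emph{output} of $B$ at
$h$. By the choice of $q(p,h)$, the input at a contested road can be made equal
to the output of any other block containing that road. Let $\xi$ be the
circulation on $B$ that minimizes
\begin{equation}
\label{eq:quad}
\sum_{h\in B}\left(\tfrac12\,\rho_h\,\xi_h^2+\beta_h\,a_h\,\xi_h\right).
\end{equation}
Once the $\rho_h$ and $\beta_h$ are fixed, take $\delta>0$ so small that
$\bar\eta^p+\delta\xi$ is positive for all blocks and all possible inputs. For
given inputs, the Nash condition is the optimality condition of a strictly
convex quadratic problem, which separates over the blocks. Hence
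$\eta^p=\bar\eta^p+\delta\xi$ on $B$, and $b_h=\sg\xi_h$.

If $f,g,l$ lie on the three branches of a theta, orient all the branches from
one common end to the other. For $h\in\{f,g,l\}$, let $s_h=1$ if the direction
of $h$ agrees with that of its branch, and $s_h=-1$ otherwise. The cycle $C$ of
this theta through $f$ and $g$ satisfies $-C_fC_g=s_fs_g$.

\claim{Claim 1: Any one of the following responses can be imposed on $B$.}
\begin{description}
\item[(R1)] $b_g=-C_fC_g\,a_f$, where $C$ is a given cycle through $f$ and $g$.
The case $f=g$ is allowed.
\item[(R2)] $b_g=s_fs_g\,a_f$ and $b_l=-a_l$, where $f,g,l$ are abreast.
\item[(R3)] $b_g=s_gs_l\,a_l$ and $b_l=s_fs_l\,a_f$, where $f,g,l$ are abreast.
\end{description}

Let $H$ be the given cycle or theta. As $\rho_h\to+\infty$ for all $h\notin H$,
the minimizer of~\eqref{eq:quad} converges to the minimizer among the
circulations supported on $H$. Since there are finitely many inputs, it is
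enough to obtain the required signs, with nonzero flows, when $B=H$.

For (R1), take $\beta_f=1$. Then $\xi=-a_fC_f\,C/\sum_{h\in C}\rho_h$.

For a theta, let the sums of the $\rho_h$ along the branches of $f,g,l$ be
$1,1,1/w$, and let only $\beta_f$ and $\beta_l$ be nonzero.
Minimizing~\eqref{eq:quad} subject to $s_f\xi_f+s_g\xi_g+s_l\xi_l=0$ gives
\[
(2+w)\,s_g\xi_g=\beta_fs_fa_f+w\,\beta_ls_la_l\,,\qquad
(2+w)\,s_l\xi_l=w\,(\beta_fs_fa_f-2\beta_ls_la_l)\,.
\]
The choice $(w,\beta_f,\beta_l)=(1,3,2)$ yields (R2), and $(4,3,1)$ yields
(R3).\claimend

\claim{Claim 2: The theorem holds in the presence of (O1) or (O2).}

If $h$ belongs to three blocks, give each of them the response $b_h=-a_h$ and
connect their inputs and outputs cyclically. If there is a negative loop, give
$B_i$ the response (R1) with $C=C^i$, $f=h_{i-1}$, $g=h_i$, its input being the
output of the preceding block. In both cases, going once around shows that an
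input equals its opposite.\claimend

\claim{Claim 3: The theorem holds in the presence of (O3).}

By Claim~2, we may assume that neither \ref{O1} nor \ref{O2} occurs. Write
$B=B_i$, $f=h_{i-1}$, $g=h_i$, and let $B'$ be the other block containing $l$.
Note that $l$ is not a road of the loop, since the only such roads in $B$ are
$f$ and $g$.

Suppose that $B'=B_j$ is on the loop. We show that $h_{j-1},h_j,l$ are then
abreast in $B'$. Otherwise, by~\ref{G3}, they lie on a common cycle $C'$.
Consider three loops: the given one, and the two formed by $l$ with the two arcs
of the given loop between $B$ and $B'$. Evaluate~\eqref{eq:sign} on each of
them, using the cycles of the theta in $B$, the cycle $C'$ in $B'$, and one
fixed cycle in each other block. Multiply the three results. Each other block
contributes a square, $B$ contributes $(s_fs_g)(s_fs_l)(s_gs_l)=1$, and $B'$
contributes $(-1)^3$. Hence one of the three loops is negative, a contradiction.

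Give $B$ the response (R3). If $B'=B_j$ is on the loop, give it the response
(R2) for the roads $h_{j-1},h_j,l$. If it is not, give it the response
$b_l=-a_l$. Give the response (R1) to all other blocks of the loop. Connect
inputs and outputs along the loop as in Claim~2, and let $B$ and $B'$ take as
input at $l$ each other's output.

In $B$ we then have $a_l=-b_l=-s_fs_la_f$, whence $b_g=-s_fs_ga_f$. Thus $B$
multiplies the signal traveling along the loop by the opposite of its factor
in~\eqref{eq:sign}, while every other block multiplies it by its own factor.
Since the loop is not negative, $a_f=-a_f$, a contradiction.
\end{proofof}

\begin{remark}
\label{rem:mono}
Monotonicity in the flows of the other populations cannot be dropped from
Theorem~\ref{thm:nash}{\rm(b)} on any network with a contested road $h$. Indeed,
taking $\beta_h=-1$ in {\rm(R1)} gives the response $b_h=a_h$. Coupling it with
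the response $b_h=-a_h$ in another block rules out Nash equilibria.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Within the class of costs in Corollary~\ref{cor:char}, the network alone decides
whether an equilibrium is guaranteed. Tolls or bans triggered by the traffic of
other populations preserve existence on unobstructed networks, as long as each
population keeps a route of finite cost. On every other network, suitable tolls
destroy it.

Two questions are left open. First, we do not know whether the route with real
valued costs can be omitted from {\bf(M)}. It is used only in the truncation
argument, and it is not needed under {\bf(C)}. Second, the costs constructed for
Theorem~\ref{thm:sharp} jump on the roads of an obstruction. It would be of
interest to determine which jumps an obstructed cluster can tolerate when all
its other costs are continuous.

\appendix

\section{Appendix: A Separation Result}
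\label{sec:appendix}

We prove Lemma~\ref{lem:sep}, after two auxiliary results valid in any block.

\begin{lemma}
\label{lem:exchange}
Let $f_1,f_2,f_3$ be abreast and let $e$ be a fourth edge. Then either $e$ is
abreast with any two of them, or $e$ belongs to a theta having $f_1,f_2,f_3$ on
different branches. In both cases, $e$ is abreast with two of them.
\end{lemma}

\begin{proof}
Take a theta with $f_1,f_2,f_3$ on different branches. Deleting these edges
leaves two trees $Y$ and $Z$. If $e$ is not in the theta, take an ear through
$e$. If the ear joins $Y$ to $Z$, the first alternative holds by~\ref{G1}.
Otherwise both its ends are in $Y$, say. Add the ear to $Y$ and delete an edge
of $Y$ from the resulting cycle. That edge separated in $Y$ two of the ends of
$f_1,f_2,f_3$. Hence, in the new tree, the minimal subtree containing these ends
contains the whole ear. This gives the second alternative.
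\end{proof}

The next lemma is the classical observation of Duffin~\cite{Duffin} on
Wheatstone bridges. We call \emph{branches} of a subdivision of $K_4$ the six
paths replacing its edges. Two branches are \emph{opposite} if they are
disjoint.

\begin{lemma}
\label{lem:duffin}
The product $C_hC_l$ takes both signs on the cycles through $h$ and $l$ if and
only if $h$ and $l$ lie on opposite branches of a subdivision of $K_4$.
\end{lemma}

\begin{proof}
In such a subdivision, the two cycles through $h$ and $l$ give opposite signs.
Conversely, choose cycles $C,C'$ with $C_hC_l=-C'_hC'_l\ne0$ whose union has as
few edges as possible. Name the ends $a,b$ of $h$ and $a',b'$ of $l$ so that
$C-h-l$ consists of a path $R$ from $a$ to $a'$ and a path $S$ from $b$ to $b'$.
Then $C'-h-l$ consists of a path $R'$ from $a$ to $b'$ and a path $S'$ from $b$
to $a'$.

The path $R'$ follows $R$ up to a vertex $x\ne a'$, and then runs along an ear
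of $C$ to a vertex $x'$. The edge of $R$ following $x$ is not in $C'$. If $x'$
were in $R$, rerouting $R$ along the ear would remove this edge from the union,
contradicting minimality. Hence $x'\in S$. Likewise, $S'$ follows $S$ up to a
vertex $y$ and then runs along an ear to some $y'\in R$. Since $R'$ and $S'$ are
disjoint, so are the two ears; moreover $y'$ comes after $x$ on $R$, and $x'$
comes after $y$ on $S$. The union of $C$ and the two ears is the required
subdivision.
\end{proof}

We also need Menger's theorem in its augmenting form, see~\cite{Perfect}. For
sets of vertices $A$ and $\Omega$, an $A$--$\Omega$ path is a path, possibly
reduced to one vertex, that meets $A$ exactly in its first vertex and $\Omega$
exactly in its last. Given two disjoint $A$--$\Omega$ paths, either two vertices
meet all $A$--$\Omega$ paths, or there are three disjoint $A$--$\Omega$ paths
whose sets of first and of last vertices contain those of the given two. (This
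is one augmentation step for a flow with unit vertex capacities.)

\begin{proofof}{Lemma~\ref{lem:sep}}
Let $h,e,k$ be distinct, with $h\sim e\sim k$. Suppose that $h,k,l$ are abreast
for a marked $l$. Then $l\ne e$, and by Lemma~\ref{lem:exchange} $e$ is abreast
with two of $h,k,l$. This contradicts $e\sim h$ or $e\sim k$. Moreover,
by~\ref{G3}, for any cycle $C$ through $h,k$ there is a cycle $C'$ through
$h,k,e$ with
\begin{equation}
\label{eq:trans}
C_hC_k=(C'_hC'_e)\,(C'_eC'_k)\,,
\end{equation}
and the right hand side does not depend on $C'$. Thus $h\sim k$, so $\sim$ is an
equivalence relation. For~(1), fix a marked $e$ and let $\sigma_h$ be the common
value of $C_eC_h$ on the cycles through $e$ and $h$; then use~\eqref{eq:trans}.

We prove~(2) by induction on the number of edges of the block $B$. Choose marked
edges $h,k,l$ with $h\ne k$, $h\sim k$ and $h\not\sim l$.

\claim{Claim 1: There is a subgraph $H$ of one of the following two types.}
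\begin{enumerate}[label={\rm(\Roman*)}]
\item A theta with $h,k$ on one branch, $l$ on another, and a marked edge $l'$
on the third.
\item A subdivision of $K_4$ with $h,k$ on one branch and $l$ on the opposite
one.
\end{enumerate}

Suppose first that $h,l,l'$ are abreast for a marked $l'$. Since $h\sim k$, we
have $l'\ne k$, and the second alternative in Lemma~\ref{lem:exchange} holds for
$e=k$. For the same reason, $k$ must lie on the branch of $h$. This is type~(I).

Otherwise, $C_hC_l$ takes both signs. Let $H$ be given by
Lemma~\ref{lem:duffin}. Then $H-h-l$ consists of a cycle $O$, made of four
branches, and of four disjoint paths joining $O$ to the ends of $h$ and $l$. We
call these paths \emph{legs}; a leg may be a single vertex. Deleting one edge
from each of two opposite branches in $O$ leaves two trees, each containing one
end of $h$ and one end of $l$. Any two vertices not on a common leg are
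separated by a suitable such deletion. As $h,k,l$ are not abreast, \ref{G1}
shows that $k$ lies on a leg, or on an ear of $H$ with both ends on one leg. In
the latter case, reroute that leg along the ear. Now $k$ is on the branch of $h$
or on that of $l$. The second possibility contradicts $h\sim k$, by
Lemma~\ref{lem:duffin}. This gives type~(II).\claimend

\medskip
Write the branch of $H$ containing $h$ and $k$ as $P_1,h,Q,k,P_2$. Here, $P_1$
runs from an end $j_1$ of the branch to an end $b$ of $h$, and $P_2$ runs from
an end $c$ of $k$ to the other end $j_2$ of the branch. Each of $P_1,Q,P_2$ may
be a single vertex. Let $J$ be the union of the other branches of $H$, and let
$A$ be its set of vertices. Let $\Omega$ consist of $b$, $c$ and the vertices of
$Q$. Then $P_1$ and the reverse of $P_2$ are disjoint $A$--$\Omega$ paths.

\claim{Claim 2: Two vertices $u\in P_1$ and $v\in P_2$ meet all $A$--$\Omega$
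paths.}

Otherwise, there are three disjoint $A$--$\Omega$ paths starting at $j_1$, $j_2$
and a third vertex $j_3$, and ending, in some order, at $b$, at $c$ and in $Q$.
Let $j\in\{j_1,j_2,j_3\}$ be the first vertex of the path ending in $Q$. We
partition $A$ into two connected sets $Y,Z$, joined by a marked edge of $J$, so
that $j\in Z$ and the other two first vertices are in $Y$.

In type~(I), $J$ is a cycle, which $j_1,j_2,j_3$ cut into three arcs. The edges
$l$ and $l'$ are in different arcs, so one of them is in an arc ending at $j$.
Delete it, together with an edge of the other arc ending at $j$. The two
remaining paths give $Y$ and $Z$.

In type~(II), deleting $j_1$, $j_2$ and the edge $l$ from $J$ leaves two
components, with vertex sets $A_1\ni j_3$ and $A_2$. They are joined by $l$, and
each is adjacent to both $j_1$ and $j_2$. Take $Z=A_1$ if $j=j_3$, and
$Z=A_2\cup\{j\}$ otherwise; let $Y=A\setminus Z$.

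Now add to $Y$ the paths ending at $b$ and $c$, and add to $Z$ the third path
and $Q$. By~\ref{G1}, $h$ and $k$ are abreast with a marked edge, contradicting
$h\sim k$.\claimend

\medskip
Let $U$ consist of the edges of $J$ and of all edges having an end in a
component of $B-\{u,v\}$ that meets $A$. Let $W$ consist of the other edges.
These components avoid $\Omega$, so $h,k\in W$. Also, $U$ contains $l$ and at
least one more edge. Only $u$ and $v$ can be common to $U$ and $W$, and both
are, because $B$ is a block. Thus $(U,W)$ is a separation. If no class meets
both sides, we are done.

Otherwise, consider $B_U$ and mark its virtual edge $e$. By~\ref{G4}, for marked
$f\in U$,
\begin{equation}
\label{eq:descend}
f\sim f'\text{ in }B\quad\Longrightarrow\quad
\begin{cases}
f\sim f'\text{ in }B_U&\text{if }f'\in U\,,\\
f\sim e\text{ in }B_U&\text{if }f'\in W\,.
\end{cases}
\end{equation}
(Lift with $w=h$ in the first case and with $w=f'$ in the second.) Hence the
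class of $e$ in $B_U$ is not a singleton. On the other hand, the parts of $P_1$
and $P_2$ between $j_1$ and $u$ and between $j_2$ and $v$ lie in $U$. Together
with $J$ and $e$, they form a theta with $e,l,l'$ abreast, or a subdivision of
$K_4$ with $e$ and $l$ on opposite branches. So $e\not\sim l$ in $B_U$.

Since $B_U$ has fewer edges than $B$, the induction hypothesis gives a
separation $(U',W')$ of $B_U$ as in~(2), say with $e\in W'$. Then $U'$ and its
complement form a separation of $B$, with the same two common vertices. Each
side has at least two edges and contains a marked edge. By~\eqref{eq:descend},
no class of $B$ meets both sides.
\end{proofof}

{\small
\begin{thebibliography}{99}

\bibitem{BMW} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten.
\emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{BS} D.~Bernstein and T.~E. Smith. Equilibria for networks with lower
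semicontinuous costs: with an application to congestion pricing.
\emph{Transportation Sci.}, 28(3):221--235, 1994.

\bibitem{BraessKoch} D.~Braess and G.~Koch. On the existence of equilibria in
asymmetrical multiclass-user transportation networks.
\emph{Transportation Sci.}, 13(1):56--63, 1979.

\bibitem{CGM} R.~M. Colombo, L.~Giuzzi, and F.~Marcellini. Nash equilibria in
traffic networks with multiple populations and origins--destinations.
\emph{J. Optim. Theory Appl.}, 206:31, 2025. Statements and sections are cited
as numbered in arXiv:2411.12416.

\bibitem{CSS} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses. Selfish routing
in capacitated networks. \emph{Math. Oper. Res.}, 29(4):961--976, 2004.

\bibitem{DS} S.~C. Dafermos and F.~T. Sparrow. The traffic assignment problem
for a general network. \emph{J. Res. Nat. Bur. Standards Sect. B}, 73B:91--118,
1969.

\bibitem{dPN} A.~de Palma and Y.~Nesterov. Optimization formulations and static
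equilibrium in congested transportation networks. CORE Discussion Paper 9861,
1998.

\bibitem{DHZ} P.~Dubey, O.~Haimanko, and A.~Zapechelnyuk. Strategic complements
and substitutes, and potential games. \emph{Games Econom. Behav.},
54(1):77--94, 2006.

\bibitem{Duffin} R.~J. Duffin. Topology of series-parallel networks.
\emph{J. Math. Anal. Appl.}, 10:303--318, 1965.

\bibitem{DPS} A.~Dupont, Q.~Petit, and A.~S\'eguret. Non-potential congestion
games with a continuum of players. arXiv:2610.18035, 2026.

\bibitem{GV} F.~Granot and A.~F. Veinott, Jr. Substitutes, complements and
ripples in network flows. \emph{Math. Oper. Res.}, 10(3):471--497, 1985.

\bibitem{Harary} F.~Harary. On the notion of balance of a signed graph.
\emph{Michigan Math. J.}, 2:143--146, 1953.

\bibitem{MP} F.~Meunier and T.~Pradeau. The uniqueness property for networks
with several origin--destination pairs. \emph{European J. Oper. Res.},
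237(1):245--256, 2014.

\bibitem{Milchtaich05} I.~Milchtaich. Topological conditions for uniqueness of
equilibrium in networks. \emph{Math. Oper. Res.}, 30(1):225--244, 2005.

\bibitem{Milchtaich15} I.~Milchtaich. Network topology and equilibrium existence
in weighted network congestion games. \emph{Internat. J. Game Theory},
44:515--541, 2015.

\bibitem{Neary} P.~R. Neary. When are complements and substitutes dual?
arXiv:2610.39844, 2026.

\bibitem{Perfect} H.~Perfect. Applications of Menger's graph theorem.
\emph{J. Math. Anal. Appl.}, 22:96--111, 1968.

\bibitem{Rochet} J.-C. Rochet. A necessary and sufficient condition for
rationalizability in a quasi-linear context. \emph{J. Math. Econom.},
16(2):191--200, 1987.

\bibitem{Schmeidler} D.~Schmeidler. Equilibrium points of nonatomic games.
\emph{J. Statist. Phys.}, 7:295--300, 1973.

\bibitem{Smith} M.~J. Smith. The existence, uniqueness and stability of traffic
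equilibria. \emph{Transportation Res. Part B}, 13(4):295--304, 1979.

\bibitem{Tarski} A.~Tarski. A lattice-theoretical fixpoint theorem and its
applications. \emph{Pacific J. Math.}, 5:285--309, 1955.

\bibitem{Topkis} D.~M. Topkis. Equilibrium points in nonzero-sum $n$-person
submodular games. \emph{SIAM J. Control Optim.}, 17(6):773--787, 1979.

\end{thebibliography}
}

\end{document}
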